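# The Price of Approximate Spectral Initialization in Compressive Phase Retrieval with Sparse and Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ghosh and Scarlett showed that roughly $O(k\log L)$ Gaussian measurements suffice to initialize phase retrieval with an $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$. Their guarantee requires a positive semidefinite quadratic form to be maximized *exactly* over the normalized range of the model. We determine the cost of finding the maximum only to within a factor $\alpha>1$. Non-trivial correlation with the signal then has a sharp threshold at

$$m=\frac{k\log(Lr)}{J(\alpha)},\qquad \frac1{J(\alpha)}\sim\sqrt{\frac\pi8}\,\alpha^{5/2}e^{\alpha/2}\quad(\alpha\to\infty),$$

for an explicit function $J$. Above the threshold, one approximate maximization of a suitably truncated matrix succeeds. Below it, there are generative models on which every black-box algorithm fails, even with exponentially many adaptively chosen matrices and exact projections. The lower bound is unconditional and holds without noise. For sparse priors, we obtain the same dependence on $\alpha$, up to a constant factor, for spectral methods with non-negative weights.

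## 1 Introduction

We study the recovery of a vector $x\in\mathbb R^n$ from the magnitudes

$$y_i=|\langle a_i,x\rangle|+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

where the $a_i\sim\mathcal N(0,I_n)$ are independent and $\eta$ is noise. The direction $\bar x=x/\|x\|_2$ is assumed to lie in a set $\mathcal K$ of unit vectors, such as the sparse unit vectors or the normalized range of a generative model [2].

Iterative methods for this problem need a good starting point. Liu, Ghosh and Scarlett [1] obtain one by maximizing $w^TVw$ over $w\in\mathcal K$, where

$$V=\frac1m\sum_{i=1}^m y_i\mathbf 1_{\{l\lambda<y_i<u\lambda\}}a_ia_i^T,\qquad \lambda=\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^my_i.\tag{2}$$

They prove that a global maximizer is accurate with a near-optimal number of samples, and they caution that such a maximizer may be hard to find.

It is natural to ask whether a constant-factor approximation would do. For the other optimization problem in [1], amplitude-based loss minimization, it would. By [1, Theorem 1], a factor $\alpha$ in the loss costs a factor $O(\sqrt\alpha)$ in the error and no extra samples.

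The matrix (2) behaves differently. Without noise, it converges as $m\to\infty$ to a matrix whose extreme eigenvalues have ratio

$$\frac{\mathbb E[|g|^3\mathbf 1_{\{l<|g|<u\}}]}{\mathbb E[|g|\mathbf 1_{\{l<|g|<u\}}]}<l^2+2,\qquad g\sim\mathcal N(0,1).$$

With $l=1$, as in the experiments of [1], *every* unit vector is therefore within a factor $3$ of optimal once $m$ is large. One could respond by changing the weights, by using a different kind of matrix, or by calling the solver many times.

**Key question:** *If quadratic forms can be maximized over the prior only to within a factor $\alpha$, how many measurements does the best initialization method need?*

### 1.1 Related Work

The relevant literature concerns (i) generative priors, (ii) the choice of spectral weights, and (iii) approximate optimization.

**Phase retrieval with generative models:** Random expansive networks have a favorable loss landscape [6]. For more general models, the projected methods of [3, 4, 5] assume exact projections and a suitable initial vector. The closest work to ours is [1], which replaces the initial vector by exact quadratic maximization. The information-theoretic lower bounds of [7, 8] have order $k\log L$, and do not depend on how well the optimization is done.

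**Spectral weights:** The truncation in (2) comes from [12]. For unstructured signals, optimal weights were identified in [9, 10], and the function $1-1/y^2$ is central in the noiseless case. Our weights are a rescaled positive part of that function. Weights for support screening in sparse phase retrieval were recently optimized in [11].

**Approximate optimization:** Sparse principal component analysis (SPCA) has a polynomial-time $n^{1/3}$-approximation, and constant factors are hard under the small-set expansion hypothesis [13]. For linear measurements, constant-factor approximate projections suffice for model-based compressive sensing [14]. The query lower bounds for PCA in [15] restrict access to the data matrix. In our setting the data are fully visible, and access to the prior is restricted. To our knowledge, the sample cost of an approximation factor in spectral initialization has not been determined before.

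Our proofs borrow four ideas:

- the Chernoff analysis of mismatched decoding [22];
- relaxed greedy approximation [16];
- the Gaussian smoothing of Ising measures in [17];
- the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples [18].

### 1.2 Contributions

- We show that about $k\log(Lr)/J(\alpha)$ measurements make every $\alpha$-approximate maximizer of one explicit matrix correlated with the signal (Theorem 1). A further $\mathrm{poly}(\alpha)\,k\log(Lr)$ measurements give any fixed accuracy (Theorem 2).

- Our main result is a lower bound with the same constant for all black-box algorithms (Theorem 3). It also covers growing $\alpha$. At $\alpha=2\log n$ it gives $m=\Omega(n/\log^4n)$, even when $k\log(Lr)$ is polylogarithmic in $n$.

- For $s$-sparse signals, we show that SPCA with non-negative weights needs $\Omega(\alpha^{5/2}e^{\alpha/2}s\log(en/s))$ measurements to tolerate a factor $\alpha\ge2$ (Theorem 4).

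### 1.3 Notation

The matrix $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The spectral norm is $\|\cdot\|$, and PSD stands for positive semidefinite. Logarithms are natural, and $g$ is a standard normal variable. We define

$$\psi(d)=\tfrac12\big(d-\log(1+d)\big),\qquad J(\alpha)=\mathbb E\,\psi\big((g^2/\alpha-1)_+\big).\tag{3}$$

The function $J$ is decreasing, and $J(\alpha)\sim\sqrt{8/\pi}\,\alpha^{-5/2}e^{-\alpha/2}$ by Lemma 1.

A generative model is an $L$-Lipschitz map $G$ from the ball $B_2^k(r)$ to $\mathbb R^n$, with $Lr\ge1$. Its normalized range is

$$\mathcal K_G=\{G(z)/\|G(z)\|_2:\ \|G(z)\|_2>1\}.$$

This is the set used in [1], with $G$ rescaled so that their parameter $R_{\min}$ equals $1$.

## 2 Spectral Initializations with Approximate Maximizers

**Definition 1.** A point $w\in\mathcal K$ is an *$\alpha$-approximate maximizer* of a PSD matrix $V$ if $w^TVw\ge\alpha^{-1}\sup_{v\in\mathcal K}v^TVv$. An *$\alpha$-solver* is a map that assigns such a point to every PSD matrix.

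The upper bounds use only the following property, with $k,\Lambda\ge1$:

$$\mathcal K\text{ contains a }\delta\text{-net of size at most }(\Lambda/\delta)^k\text{ for every }\delta\in(0,1].\tag{4}$$

By the usual volume bound, $\mathcal K_G$ satisfies (4) with $\Lambda=3Lr$. With $\lambda$ as in (2), we use the matrix

$$V_\alpha=\sum_{i=1}^mh_\alpha(y_i/\lambda)\,a_ia_i^T,\qquad h_\alpha(t)=\Big(1-\frac{\alpha}{t^2}\Big)\mathbf 1_{\{t>\sqrt\alpha\}}.\tag{5}$$

Thus the lower truncation level is the square root of the approximation factor. The following theorem is proved in Appendix B.

**Theorem 1.** *For each $\epsilon\in(0,\frac12)$ there are $c,C>0$ such that the following holds for all $\alpha\ge1$. Suppose that $\mathcal K$ satisfies (4), that $\bar x\in\mathcal K$, and that*

$$m\ge(1+\epsilon)\,\frac{k\log(C\alpha\Lambda)}{J(\alpha)}.$$

*Then with probability at least $1-Ce^{-cmJ(\alpha)}$, for every $\eta$ with $\|\eta\|_\infty\le c\|x\|_2/\alpha^2$, every $\alpha$-approximate maximizer $\hat x$ of $V_\alpha$ satisfies $|\langle\hat x,\bar x\rangle|\ge c\alpha^{-3/2}$.*

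A single approximate maximizer cannot be expected to be close to $\pm\bar x$. Even for the ideal matrix $\bar x\bar x^T$, a point with correlation $\alpha^{-1/2}$ is a valid answer. We therefore refine $\hat x$ using fresh measurements.

**Algorithm 1** (Refinement). The inputs are $A$, $y$, a unit vector $\hat x$ and an integer $T$.

1. Set $b=\frac1m\sum_i(y_i^2/\lambda^2-1)\langle a_i,\hat x\rangle a_i$ and $u_0=0$.
2. For $j=1,\dots,T$, let $v_j$ be the solver's answer for $(b-u_{j-1})(b-u_{j-1})^T$, with its sign chosen so that $\langle b-u_{j-1},v_j\rangle\ge0$. Set $u_j=\frac{2\sqrt\alpha}{j}(v_1+\dots+v_j)$.
3. Output $x^{(0)}=\lambda u_T/\|u_T\|_2$.

**Theorem 2.** *Suppose that $\mathcal K$ satisfies (4) and $\bar x\in\mathcal K$. Let $\hat x$ be a fixed unit vector with $|\langle\hat x,\bar x\rangle|\ge\rho>0$. For $\theta\in(0,1)$, set $T=\lceil128\alpha/(\theta\rho)^2\rceil$ and $\zeta=c\theta^2\rho^2/\sqrt\alpha$, where $c$ is a small absolute constant. If $m\ge\zeta^{-2}k\log(e\Lambda)$ and $\|\eta\|_\infty\le\zeta\|x\|_2$, then with probability $1-O(1/(m\zeta^2))$,*

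$$\min\{\|x^{(0)}-x\|_2,\|x^{(0)}+x\|_2\}\le\theta\|x\|_2.$$

The proof is in Appendix C. With $\rho=c\alpha^{-3/2}$ and fixed $\theta$, refinement takes $O(\alpha^7k\log(e\Lambda))$ measurements and $O(\alpha^4)$ calls. The exponential cost comes entirely from obtaining the first correlated vector.

## 3 A Matching Lower Bound for Generative Priors

A *black-box algorithm* receives $A$, $y$ and all problem parameters. It may be randomized, and its computation is unrestricted. It learns about $G$ through adaptive queries of three kinds:

1. a call to an $\alpha$-solver for $\mathcal K_G$, on any PSD matrix;
2. an exact projection of any vector onto $\mathcal K_G$ or $\mathrm{Range}(G)$;
3. an evaluation of $G$ at any latent point.

**Theorem 3.** *For each $\epsilon\in(0,\frac12)$ there are $c,C>0$ such that the following holds. Let $K=k\log(Lr/4)$, and suppose that $1+\epsilon\le\alpha\le2\log n$, that $C\log n\le K\le cn$, and that*

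$$m\le\min\Big\{(1-\epsilon)\frac K{J(\alpha)},\ \frac{cn}{(\alpha\log n)^2}\Big\}.$$

*Then there are a random pair $(G,x)$, independent of $A$ and with $\bar x\in\mathcal K_G$, and an $\alpha$-solver determined by $G$ alone, with the following property. If a black-box algorithm receives $A$ and $y=|Ax|$, makes at most $\exp(cK/\alpha^2)$ queries, and outputs a unit vector $\hat x$, then*

$$\mathbb P\Big(|\langle\hat x,\bar x\rangle|\le\sqrt{K/n}\Big)\ge1-\frac{C\alpha^2}K.$$

The proof is in Appendix D. Theorems 1 and 3 give the threshold stated in the abstract.

**Corollary 1.** *Fix $\alpha>1$ and $\epsilon\in(0,\frac12)$. Let $n\to\infty$ and $Lr\to\infty$, with $\log n\ll k\log(Lr)\ll n/\log^2n$. Suppose that $\eta=0$, and put $m^*=k\log(Lr)/J(\alpha)$.*

- *If $m\ge(1+\epsilon)m^*$, then for every model, signal and $\alpha$-solver, one query gives correlation $\Omega(1)$ with probability $1-o(1)$.*
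- *If $m\le(1-\epsilon)m^*$, then on the instances of Theorem 3, every black-box algorithm with $e^{o(k\log(Lr))}$ queries has correlation $o(1)$ with probability $1-o(1)$.*

**Implications for accurate initialization:** For a fixed target accuracy as in [1], the optimal number of measurements per unit of $k\log(Lr)$ lies between $1/J(\alpha)$ and $(1+\epsilon)/J(\alpha)+O_\epsilon(\alpha^7)$. It is therefore asymptotic to $\sqrt{\pi/8}\,\alpha^{5/2}e^{\alpha/2}$.

**Remark 1.** Multiplicative guarantees for PCA problems are normally stated for PSD matrices [13], and (2) is PSD. A multiplicative guarantee for indefinite matrices would hardly be a relaxation: applying it to $V-\mu I$ and bisecting over $\mu$ gives any additive accuracy. The same shift lets an exact solver handle negative weights, which is why Theorem 3 excludes $\alpha=1$.

**Remark 2.** Some limit on the number of queries is needed, since $e^{O(K)}$ evaluations reveal $G$ on a fine net. For fixed $\alpha$, the limit in Theorem 3 has this form.

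## 4 Sparse Phase Retrieval

The set $\mathcal K_s$ of $s$-sparse unit vectors satisfies (4) with $k=s$ and $\Lambda=3en/s$, so Theorems 1 and 2 apply to it. This prior is known explicitly, so there is no black-box lower bound for it. We instead consider the method PRI-SPCA of [1] with arbitrary non-negative weights.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $\alpha\ge2$, $2\le s\le n/2$, $K=s\log(en/s)$ and $m\le cK/J(\alpha)$. Let $x=e_1$ and $\eta=0$, and let $V=\sum_ih_ia_ia_i^T$, where $h\in[0,\infty)^m$ is any function of $y$. Then with probability $1-O(K^{-1/4})$, some $\alpha$-approximate maximizer of $V$ over $\mathcal K_s$ is orthogonal to $x$.*

The proof is in Appendix E. The bound matches Theorem 1 up to a constant factor whenever $\alpha\le(n/s)^{O(1)}$.

## 5 Conclusion and Future Work

The exact maximization in [1] can be relaxed to any constant factor without changing the order $k\log(Lr)$. The leading constant must then grow exponentially in that factor, and the truncated matrix (5) attains the best possible constant among black-box methods.

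Three questions remain open here. For fixed $\alpha$, our exact constant concerns non-trivial correlation, and we have not found the constant for a prescribed accuracy. We have not found the exact constant for sparse priors. Finally, Theorem 3 is a worst-case statement over Lipschitz models, and it does not limit algorithms that use the weights of a particular network.

## Appendix A: General Auxiliary Results

**Lemma 1.** *Let $d_a=(g^2/a-1)_+$. Uniformly over $a\ge\frac12$,*

$$\mathbb P(g^2>a)=O(a^2J(a)),\quad \mathbb Ed_a=O(aJ(a)),\quad \mathbb E[d_a^2+d_a^4]=O(J(a)),\quad 0\le-J'(a)=O(J(a)).$$

*Moreover, $J(a)\sim\sqrt{8/\pi}\,a^{-5/2}e^{-a/2}$ as $a\to\infty$.*

*Proof.* The density of $g^2$ is $f(a)=(2\pi a)^{-1/2}e^{-a/2}$. Hence, for $F\ge0$,

$$\mathbb E\big[F(d_a)\mathbf 1_{\{g^2>a\}}\big]=f(a)\int_0^\infty F(t/a)(1+t/a)^{-1/2}e^{-t/2}\,dt.$$

For $F(d)=d^j$, this is $O(f(a)a^{-j})$. We have $\psi(d)\le d^2/4$, and $\psi(d)\sim d^2/4$ as $d\to0$, so dominated convergence gives $a^2J(a)/f(a)\to4$. This ratio is continuous and positive, and is therefore bounded away from zero on $[\frac12,\infty)$. Finally, $J'(a)=-\mathbb Ed_a/(2a)$. ∎

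In particular, $J(a')\le e^{O(|a-a'|)}J(a)$ for all $a,a'\ge\frac12$.

**Lemma 2** ([19]). *Suppose that $\Xi\succ0$ and $\mathbb Ee^{\langle v,\xi\rangle}\le e^{v^T\Xi v/2}$ for all $v$. For any PSD matrix $V$, any $t>0$ and any $\tau\in(0,1]$, with probability at least $1-e^{-t}$,*

$$\xi^TV\xi\le(1+\tau)\operatorname{tr}(V\Xi)+3t\|V\|\|\Xi\|/\tau.$$

The bound in [19] is $\operatorname{tr}M+2\sqrt{t\operatorname{tr}M^2}+2t\|M\|$, with $M=\Xi^{1/2}V\Xi^{1/2}$. The form above follows from $\operatorname{tr}M^2\le\|M\|\operatorname{tr}M$ and the AM–GM inequality.

The next lemma is a known consequence of the method of [17]. We include its short proof.

**Lemma 3.** *Let $\sigma\in\{\pm1\}^m$ have law proportional to $\exp(\frac12\sigma^TQ\sigma)$, where $0\prec Q\preceq qI$ and $q<1$. Then $\mathbb Ee^{\langle v,\sigma\rangle}\le\exp\big(\frac{\|v\|_2^2}{2(1-q)}\big)$ for all $v$.*

*Proof.* Tilt the law by $e^{\langle v,\sigma\rangle}$. Let $\phi$ be the sum of $Q^{1/2}\sigma$ and an independent standard Gaussian vector. Its density is proportional to

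$$e^{-\|\phi\|_2^2/2}\prod_i\cosh\big(v_i+(Q^{1/2}\phi)_i\big),$$

whose negative logarithm has Hessian at least $I-Q$. The Brascamp–Lieb inequality [20] bounds the covariance by the inverse of this lower bound:

$$I+Q^{1/2}\operatorname{Cov}(\sigma)Q^{1/2}=\operatorname{Cov}(\phi)\preceq(I-Q)^{-1}.$$

Thus $\operatorname{Cov}(\sigma)\preceq(I-Q)^{-1}$ under every tilt. This covariance is the Hessian of $v\mapsto\log\mathbb Ee^{\langle v,\sigma\rangle}$. That function vanishes at $0$, and by symmetry so does its gradient. ∎

## Appendix B: Proof of Theorem 1 (One Approximate Maximization)

By scaling, assume that $\|x\|_2=1$. Let $\kappa>0$ be small in terms of $\epsilon$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ in this appendix are absolute. Set

$$g_i=\langle a_i,x\rangle,\qquad\delta=\kappa/\alpha,\qquad\alpha_\pm=\alpha\pm\delta,\qquad K_1=k\log(\Lambda/\delta),\qquad M=mJ(\alpha).$$

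If $C\ge1/\kappa$, then $M\ge(1+\epsilon)K_1\ge k$. Also put $S=m\,\mathbb Ed_\alpha$. By Lemma 1 and (3),

$$S=O(\alpha M),\qquad m\,\mathbb E\log(1+d_\alpha)=S-2M.$$

Each event below fails with probability $O(e^{-\Omega(\kappa^2M)})$.

**Removing the noise and $\lambda$:** Let $\zeta$ be a small absolute multiple of $\kappa/\alpha^2$, and assume that $\|\eta\|_\infty\le\zeta/4$. Since $m\zeta^2=\Omega(\kappa^2M)$, Gaussian concentration gives $|\lambda-1|\le\zeta$ for all such $\eta$. We claim that

$$h_{\alpha_+}(|g_i|)\le h_\alpha(y_i/\lambda)\le h_{\alpha_-}(|g_i|)=:b_i.\tag{6}$$

If $|g_i|\le\frac12$, all three terms vanish. Otherwise $y_i/\lambda=(1+O(\zeta))|g_i|$, and (6) holds because $h_a(t)$ is a non-decreasing function of $t/\sqrt a$.

**Lower bounding the value at $x$:** By (6),

$$U:=x^TV_\alpha x/\alpha\ \ge\ \sum_iX_i,\qquad X_i=(g_i^2-\alpha_+)_+/\alpha.$$

Lemma 1 gives $\mathbb EX_i^2=O(J(\alpha))$ and

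$$\mathbb EX_i\ge\mathbb Ed_\alpha-\frac\delta\alpha\,\mathbb P(g^2>\alpha)=\mathbb Ed_\alpha-O(\kappa J(\alpha)).$$

A sum of i.i.d. non-negative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2m\mathbb EX_1^2))$. Taking $t=\kappa M$, we obtain

$$U\ge U_0:=S-C_0\kappa M\tag{7}$$

for an absolute constant $C_0$.

**Upper bounding the orthogonal part:** Let $Z=\sum_iZ_i$, where $Z_i=-\log(1-b_i)$ is distributed as $\log(1+d_{\alpha_-})$. By Lemma 1,

$$\mathbb EZ\le S-2M+m\,\mathbb P(g^2>\alpha_-)\log(\alpha/\alpha_-)=S-2M+O(\kappa M).$$

For $t\in[0,1]$ we have $e^{tZ_i}-1-tZ_i\le t^2(e^{Z_i}-1-Z_i)$, and the right side has mean $2t^2J(\alpha_-)$. Thus $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{O(t^2M)}$, and Chernoff's bound gives

$$Z\le S-2M+O(\kappa M).\tag{8}$$

Let $P=I-xx^T$, and define the seminorm $\|v\|_b=(\sum_ib_i\langle a_i,Pv\rangle^2)^{1/2}$. Condition on $(g_i)$, which is independent of $AP$. For a unit vector $v$,

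$$\mathbb Ee^{\|v\|_b^2/2}\le\prod_i(1-b_i)^{-1/2}=e^{Z/2}.$$

Consequently, for every fixed $v$,

$$\mathbb P\big(\|v\|_b^2>(Z+2t)\|v\|_2^2\big)\le e^{-t}.\tag{9}$$

Take the nets in (4) at scales $\delta2^{-j}$ for $j\ge0$, and let $\pi_jw$ be a nearest point to $w$ in the $j$-th net. Apply (9) to the points of the coarsest net with $t=K_1+\kappa M$. For $j\ge1$, the increments $\pi_jw-\pi_{j-1}w$ have norm at most $3\delta2^{-j}$, and there are at most $e^{4jM}$ of them. Apply (9) to these with $t=5jM$. Summing along the chain gives

$$\sup_{w\in\mathcal K}\|w\|_b\le\sqrt{Z+2K_1+2\kappa M}+O(\delta)\sqrt{Z+M}.$$

Square this bound, and use (6), (8) and $\delta(Z+M)=O(\kappa M)$. The result is

$$\sup_{w\in\mathcal K}(Pw)^TV_\alpha(Pw)\le S-2(M-K_1)+O(\kappa M)\le U_0-\epsilon M.\tag{10}$$

The last step holds for small $\kappa$ because $2(M-K_1)\ge\frac43\epsilon M$.

**Combining the bounds:** We have $\epsilon M\le U_0=O(\alpha M)$. Hence the right side of (10) is at most $(1-c_1\epsilon/\alpha)U$ for an absolute constant $c_1>0$. An $\alpha$-approximate maximizer $\hat x$ therefore satisfies

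$$\sqrt U\le\|V_\alpha^{1/2}\hat x\|_2\le|\langle\hat x,x\rangle|\sqrt{\alpha U}+\sqrt{(1-c_1\epsilon/\alpha)U}.$$

Dividing by $\sqrt{\alpha U}$ gives $|\langle\hat x,x\rangle|\ge\frac12c_1\epsilon\alpha^{-3/2}$. ∎

## Appendix C: Proof of Theorem 2 (Refinement)

Assume that $\|x\|_2=1$. Write $\|v\|_*=\sup_{w\in\mathcal K}|\langle v,w\rangle|$, $f=2\langle\hat x,x\rangle x$ and $g_i=\langle a_i,x\rangle$.

**The vector $b$ approximates $f$:** Let $\xi_i=(g_i^2-1)\langle a_i,\hat x\rangle$, so that $\mathbb E[\xi_ia_i]=f$. Define $\hat\xi_i$ in the same way with $y_i^2/\lambda^2$ in place of $g_i^2$, so that $b=A^T\hat\xi/m$. Let $\Pi$ be the projection onto $\operatorname{span}\{x,\hat x\}$. By Chebyshev's inequality, with probability $1-O(1/(m\zeta^2))$,

$$|\lambda-1|\le3\zeta,\qquad\|\Pi A^T\xi/m-f\|_2\le\zeta,\qquad\sum_i(1+g_i^2)^2\langle a_i,\hat x\rangle^2=O(m).$$

These bounds imply that $\|\xi\|_2=O(\sqrt m)$ and $\|\hat\xi-\xi\|_2=O(\zeta\sqrt m)$.

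By (4) and Dudley's inequality, a standard Gaussian vector has expected $\|\cdot\|_*$ of order at most $\sqrt{k\log(e\Lambda)}\le\zeta\sqrt m$. Given $A\Pi$, the vector $(I-\Pi)A^T\xi$ has law $\mathcal N(0,\|\xi\|_2^2(I-\Pi))$. Gaussian concentration and Chevet's inequality [21] thus give, with probability $1-O(e^{-m\zeta^2})$,

$$\|(I-\Pi)A^T\xi\|_*=O(\zeta m),\qquad\sup_{w\in\mathcal K}\|Aw\|_2=O(\sqrt m).$$

The second bound gives $\|A^T(\hat\xi-\xi)\|_*=O(\zeta m)$. Altogether, $\zeta':=\|b-f\|_*=O(\zeta)$.

**The iteration:** Let $r_j=f-u_j$. By the guarantee of the solver, and since $x\in\mathcal K$,

$$2\sqrt\alpha\langle r_j,v_{j+1}\rangle\ge2\|b-u_j\|_*-2\sqrt\alpha\zeta'\ge2\|r_j\|_*-4\sqrt\alpha\zeta'\ge\langle r_j,f\rangle-4\sqrt\alpha\zeta'.$$

Since $(j+1)r_{j+1}=jr_j+f-2\sqrt\alpha v_{j+1}$, it follows that

$$\|(j+1)r_{j+1}\|_2^2\le\|jr_j\|_2^2+8j\sqrt\alpha\zeta'+16\alpha.$$

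Summing over $0\le j<T$ gives $\|r_T\|_2^2\le4\sqrt\alpha\zeta'+16\alpha/T\le(\theta\rho/2)^2$. As $\|f\|_2\ge2\rho$, the vector $u_T/\|u_T\|_2$ is within $2\|r_T\|_2/\|f\|_2\le\theta/2$ of $x$ or $-x$. Multiplying by $\lambda$ adds an error of at most $3\zeta\le\theta/2$. ∎

## Appendix D: Proof of Theorem 3 (Lower Bound for Generative Priors)

### D.1 Outline of the Proof

The prior is a random codebook of about $e^K$ unit vectors, and the signal direction is one of them. The following description is only for orientation.

Given the data, $\sqrt n\,x$ has variance about $y_i^2$ along $a_i$, and variance $1$ on the kernel of $A$. Divide these variances by $\alpha$, and raise those below $1$ back to $1$. The Gaussian law with the resulting covariance $\Sigma$ has divergence about $mJ(\alpha)$ from $\mathcal N(0,I_n)$.

If this divergence is below $K$, then some mixture of wrong codewords has second moment about $\Sigma/n$. For any query matrix, one of these codewords is then an acceptable answer, so the solver need not reveal the signal.

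### D.2 Construction and Parameters

Let $N=\lceil e^K\rceil$ and $N'=\lceil e^{(1-\epsilon/8)K}\rceil$. By a volume argument, $B_2^k(r)$ contains points $z_1,\dots,z_N$ at mutual distances at least $4/L$. Given unit vectors $w_1,\dots,w_N$, define

$$G(z)=\sum_{j=1}^N(2-L\|z-z_j\|_2)_+\,w_j.$$

The summands are non-zero on disjoint open balls, so $G$ is $L$-Lipschitz and $\mathcal K_G=\{w_1,\dots,w_N\}$. Both projections of a vector $v$ are determined by a codeword maximizing $\langle v,w_j\rangle$.

On input $V$, the solver finds the best of the first $N'$ codewords, and returns it if it is an $\alpha$-approximate maximizer. Otherwise it returns the best of all $N$ codewords. All ties are broken by smallest index.

Let $g_0,g_1,\dots,g_N\sim\mathcal N(0,I_n)$ and a uniform index $j^*\in[N]$ be independent. The *reference* codebook consists of the vectors $w_j=g_j/\|g_j\|_2$. The signal is $x=g_0/\sqrt n$. The *true* codebook, which defines $G$, is the reference codebook with $w_{j^*}$ replaced by $\bar x$.

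We choose a small $\kappa=\kappa(\epsilon)$, then a large $b=b(\kappa)$, and finally $c$ and $C$. Implied constants may depend on $\kappa$ and $b$. The hypotheses force $n$ to be large. We may assume that $K\ge C\alpha^2$, since the claim is otherwise vacuous. Set

$$\tau=\frac\kappa\alpha,\qquad\delta=\frac\tau{32\log n},\qquad\beta=\frac{\alpha-\kappa}{(1+\tau)^9}.$$

Then $\alpha-10\kappa\le\beta\le\alpha$. For small $\kappa$, this and Lemma 1 give

$$\beta\ge\max\{1,\alpha/2\},\qquad mJ(\beta)\le(1-3\epsilon/4)K.\tag{11}$$

### D.3 Useful Lemmas

Let $\Gamma=AA^T/n$ and $d_i=\big(\frac{y_i^2}{(1+\tau)\beta}-1\big)_+$. Let $\mathcal E$ be the event, determined by $(A,y)$, that

$$\|\Gamma^{-1}-I\|<\delta,\qquad0<y_i^2\le8\log n\ \text{ for all }i,\tag{12}$$

$$\sum_i\psi(d_i)\le(1-\epsilon/2)K,\qquad\sum_iy_i^2\mathbf 1_{\{y_i^2>b\alpha\}}\le\tau^2K/64.\tag{13}$$

**Lemma 4.** *With probability $1-O(1/K)$, the event $\mathcal E$ holds and $(1+\tau)^{-1}\le\|x\|_2^2\le1+\tau$.*

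*Proof.* The bound on $\|x\|_2$ fails with probability $O(e^{-\Omega(\tau^2n)})$. Since $\sqrt{m/n}\le\delta/10$, the singular values of $A/\sqrt n$ lie within $\delta/5$ of $1$, except with probability $2e^{-\delta^2n/200}$ [21]. This gives the first part of (12). Both failure probabilities are $O(1/n)$, because $\alpha\le2\log n$.

The variables $\gamma_i=\langle a_i,\bar x\rangle$ are i.i.d. standard normal. When the bound on $\|x\|_2$ holds, $y_i^2\le(1+\tau)\gamma_i^2$. With probability at least $1-1/n$ we have $\gamma_i^2\le4\log n$ for all $i$, which gives the rest of (12).

The first sum in (13) is at most $\sum_i\psi((\gamma_i^2/\beta-1)_+)$. This has mean $mJ(\beta)$, and it has variance $O(K)$ by Lemma 1 and $\psi(d)\le d$. Apply (11) and Chebyshev's inequality.

The second sum is at most $2\sum_i\gamma_i^2\mathbf 1_{\{\gamma_i^2>b\alpha/2\}}$. Its mean and variance are at most an absolute constant times $me^{-b\alpha/6}$, and $m\le K/J(\alpha)$ is at most an absolute constant times $Ke^\alpha$. For large $b$, the mean and variance are thus at most $\tau^4K/128$, uniformly over $\alpha\ge1$. Apply Chebyshev's inequality again. ∎

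**Lemma 5.** *For each $(A,y)\in\mathcal E$, there is a matrix $\Sigma$ with $I\preceq\Sigma\preceq2bI$ and the following properties.*

*(i) Its eigenvalues are $1+d_1',\dots,1+d_m'$ and $n-m$ ones, where $0\le d_i'\le d_i$.*

*(ii) For each fixed PSD matrix $V$, with probability at least $1-e^{-\tau^2K/(96b)}$ conditionally on $(A,y)$,*

$$(1+\tau)\,g_0^TVg_0\le(1+\tau)^6\beta\operatorname{tr}(V\Sigma)+\kappa K\|V\|/4.\tag{14}$$

*Proof.* Write $Ax=D\sigma$, where $D=\operatorname{diag}(y)$ and $\sigma\in\{\pm1\}^m$. Let $P$ be the projection onto $\ker A$, and let $B=\sqrt nA^T(AA^T)^{-1}$. Then $B^TB=\Gamma^{-1}$ and

$$g_0=BD\sigma+Pg_0.$$

Given $A$, the vectors $Ax\sim\mathcal N(0,\Gamma)$ and $Pg_0\sim\mathcal N(0,P)$ are independent. Given $y$ as well, $\sigma$ has law proportional to $\exp(-\frac12\sigma^TD\Gamma^{-1}D\sigma)$. Since $\sigma^TD^2\sigma$ is constant, this is the law in Lemma 3 with

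$$Q=D\big((1+\delta)I-\Gamma^{-1}\big)D.$$

By (12), $0\prec Q\preceq\frac\tau2I$. Hence $\mathbb Ee^{\langle v,\sigma\rangle}\le e^{(1+\tau)\|v\|_2^2/2}$ for all $v$.

Let $D_0$ be $D$ with the entries exceeding $\sqrt{b\alpha}$ set to zero. Split $g_0=\xi+\xi'$, where $\xi=BD_0\sigma+Pg_0$. By (12) and (13), $\|\xi'\|_2^2\le\tau^2K/32$. Moreover,

$$\mathbb Ee^{\langle v,\xi\rangle}\le e^{(1+\tau)v^THv/2},\qquad H:=BD_0^2B^T+P.$$

The matrix $H$ is the identity on $\ker A$. Its other $m$ eigenvalues are those of $D_0\Gamma^{-1}D_0\preceq(1+\tau)D_0^2$. By Weyl's inequality, they can be ordered so that the $i$-th is at most $(1+\tau)(D_0)_{ii}^2$.

Define $\Sigma$ by replacing each eigenvalue $\omega$ of $H$ with $\max\{1,\omega/((1+\tau)^2\beta)\}$. Then (i) and $I\preceq\Sigma\preceq2bI$ follow from (11). We also have

$$(1+\tau)H\preceq\Xi:=(1+\tau)^3\beta\Sigma,\qquad\|\Xi\|\le2b\alpha.$$

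Lemma 2 with $t=\tau^2K/(96b)$ gives, with the stated probability,

$$\xi^TV\xi\le(1+\tau)^4\beta\operatorname{tr}(V\Sigma)+\kappa K\|V\|/16.$$

Finally,

$$g_0^TVg_0\le(1+\tau)\xi^TV\xi+\tfrac2\tau\|V\|\|\xi'\|_2^2\le(1+\tau)\xi^TV\xi+\kappa K\|V\|/16.$$

These two inequalities imply (14). ∎

The next lemma holds for all matrices at once. Write $\mu(V)=n\max_{j\le N'}w_j^TVw_j$, where the $w_j$ are the reference codewords.

**Lemma 6.** *Condition on $(A,y)\in\mathcal E$. With probability $1-O(1/n)$, every PSD matrix $V$ and every unit vector $v$ satisfy*

$$\operatorname{tr}(V\Sigma)\le(1+\tau)^3\mu(V),\qquad\max_{j\le N'}\langle w_j,v\rangle\ge\tfrac12\sqrt{K/n}.\tag{15}$$

*In particular, $K\|V\|/4\le\mu(V)$.*

*Proof.* The vectors $g_1,\dots,g_{N'}$ are independent of $(A,y)$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$, and let

$$\mathcal B=\{v:\ \varphi(v)\le e^{(1-\epsilon/4)K},\ \|v\|_2^2\le(1+\tau)n\}.$$

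Under $\mathcal N(0,\Sigma)$, the variable $\log\varphi$ has mean $\sum_i\psi(d_i')\le(1-\epsilon/2)K$. Its variance is $\frac12\sum_i(d_i')^2=O(K)$, since $d^2=O(\psi(d))$ on $[0,2b]$. Under the same law, the squared norm has mean at most $n+2bm\le(1+\tau/2)n$ and variance $O(n)$. By Chebyshev's inequality, the $\mathcal N(0,\Sigma)$-measure of $\mathcal B^c$ is

$$p=O(1/K)+O(1/(\tau^2n))\le\tau^2/48.$$

Here we used $K\ge C\alpha^2$ and $\alpha\le2\log n$.

Set $q_j=\varphi(g_j)\mathbf 1_{\mathcal B}(g_j)$ and $X_j=q_j\Sigma^{-1/2}g_jg_j^T\Sigma^{-1/2}$. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb Eq_j\le1,\qquad\mathbb EX_j\succeq(1-\sqrt{3p})I\succeq(1-\tau/4)I.$$

Both $\mathbb Eq_j^2$ and $\mathbb E\|X_j\|_F^2$ are at most $4n^2e^{(1-\epsilon/4)K}$. This is at most $N'/n^2$, because $K\ge C\log n$. By Chebyshev's inequality, with probability $1-O(1/(\tau n)^2)$,

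$$\frac1{N'}\sum_{j\le N'}q_j\le1+\tau,\qquad\frac1{N'}\sum_{j\le N'}X_j\succeq(1-\tau/2)I\succeq\frac{I}{1+\tau}.$$

On this event, every PSD matrix $V$ satisfies

$$\operatorname{tr}(V\Sigma)\le\frac{1+\tau}{N'}\sum_{j\le N'}q_j\|g_j\|_2^2\,w_j^TVw_j\le(1+\tau)^3\mu(V).$$

For the second claim, fix a unit vector $v$. Since $K$ is large and $K\le cn$, the event $\{\langle g_j,v\rangle\ge\sqrt K,\ \|g_j\|_2^2\le2n\}$ has probability at least $e^{-0.6K}$. On it, $\langle w_j,v\rangle\ge\sqrt{K/(2n)}$. It fails for all $j\le N'$ with probability at most $\exp(-e^{K/3})\le e^{-n^2}$. A union bound over a $(1/n)$-net of the sphere, of size at most $(3n)^n$, proves the claim.

The final assertion follows by taking $v$ to be a leading eigenvector of $V$. ∎

### D.4 Proof of Theorem 3

Let $T\le\exp(cK/\alpha^2)$ bound the number of queries. Consider the *reference run*, in which the algorithm receives the true data $(A,y)$ but its queries are answered from the reference codebook. This run is a function of $A$, $y$, $g_1,\dots,g_N$ and the algorithm's random seed. It is therefore independent of $j^*$, and conditionally independent of $g_0$ given $(A,y)$.

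**The queries do not single out the signal:** Associate with the reference run the following PSD matrices:

- each matrix sent to the solver;
- $vv^T$, for the direction $v$ of each non-zero vector that is projected;
- $vv^T$, for the output $v=\hat x$.

There are at most $T+1$ of them. By Lemma 5 and conditional independence, on $\mathcal E$ all of them satisfy (14), except with probability $(T+1)e^{-\tau^2K/(96b)}$. Assume that they do, and that the events of Lemmas 4 and 6 hold.

Since $n\bar x^TV\bar x\le(1+\tau)g_0^TVg_0$, each solver query satisfies

$$n\bar x^TV\bar x\le\big((1+\tau)^9\beta+\kappa\big)\mu(V)=\alpha\mu(V).\tag{16}$$

Each projection direction, and also the output, satisfies

$$n\langle\bar x,v\rangle^2\le2b\alpha+\kappa K/4<K/4.\tag{17}$$

**The true run equals the reference run:** Assign at most one index to each query of the reference run. For a solver call or a projection, take the index of the best among all $N$ reference codewords. For an evaluation at $z$, take the index $j$ with $\|z-z_j\|_2<2/L$, if there is one. Except with probability $(N'+T)/N$, the index $j^*$ exceeds $N'$ and differs from all assigned indices. Assume this as well.

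Replacing $w_{j^*}$ with $\bar x$ then changes none of the answers:

- Evaluations do not involve the index $j^*$.
- For projections, the best reference codeword is still present. By (15) and (17), it strictly beats $\bar x$. The projection of $0$ is unchanged.
- If the solver accepted the best of the first $N'$ codewords, then by (16) that codeword is still an $\alpha$-approximate maximizer, and it is returned again.
- If the solver rejected it, then the best reference codeword has value above $\alpha\mu(V)/n$. That codeword is still present, and it strictly beats $\bar x$ by (16). The solver again rejects, and returns the same codeword.

By induction on the queries, the two runs coincide. By (17), their common output satisfies $|\langle\hat x,\bar x\rangle|\le\sqrt{K/n}$. For small $c$, the total failure probability is at most

$$O(1/K)+(T+1)e^{-\kappa^2K/(96b\alpha^2)}+(N'+T)/N=O(\alpha^2/K).\qquad∎$$

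## Appendix E: Proof of Theorem 4 (Lower Bound for Sparse Priors)

We may assume that $K$ is large. Condition on the first column of $A$, which determines $y$ and $h$. The case $h=0$ is trivial, so normalize $\|h\|_2=1$ and put $D=\operatorname{diag}(h)$. Let $\mu$ be the maximum of $w^TVw$ over the vectors $w\in\mathcal K_s$ whose first coordinate is zero.

**Lower bounding $\mu$:** Let $u\in\mathbb R^m$ be a unit vector that depends only on the first two columns of $A$. Let $v$ maximize $\langle u,Av\rangle$ over the $(s-1)$-sparse unit vectors supported on $\{3,\dots,n\}$, and call the maximum $W$.

This set of vectors has Gaussian width $\Omega(\sqrt K)$ [21]. Hence $W\ge c_0\sqrt K$ with probability $1-e^{-\Omega(K)}$, for an absolute constant $c_0>0$. Since $v$ depends on the remaining columns only through their inner products with $u$, we can write

$$Av=Wu+(I-uu^T)q,$$

where $q\sim\mathcal N(0,I_m)$ is independent of $W$ and of the first two columns.

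Put $t=K^{1/8}$. By Chebyshev's inequality, each estimate in the two cases below holds with probability $1-O(K^{-1/4})$.

Suppose first that $h_i\ge K^{-1/4}$ for some $i$, and take $u=e_i$. Then

$$\mu\ge h_iW^2+\sum_{j\ne i}h_jq_j^2\ge c_0^2K^{3/4}+\operatorname{tr}D-1-t.$$

Otherwise, let $p=Ae_2$ and take $u=Dp/\|Dp\|_2$. We have

$$\min\{p^TDp,\ q^TDq\}\ge\operatorname{tr}D-t,\qquad\|Dp\|_2\ge\tfrac12,\qquad|\langle u,q\rangle|\le t,\qquad|\langle Du,q\rangle|\le1/t.$$

Testing with $w=(e_2+v)/\sqrt2$, and using $Av=q+(W-\langle u,q\rangle)u$, gives

$$\mu\ge\tfrac12p^TDp+W\|Dp\|_2+\tfrac12(Av)^TD(Av)\ge\operatorname{tr}D-t+\frac W2-\frac{W+t}t.$$

In both cases, $\mu\ge\operatorname{tr}D+c_0\sqrt K/4$.

**Upper bounding the optimum:** Let $d_i=(y_i^2/(\alpha-1)-1)_+$. By Lemma 1, the unconditional mean and variance of $\|d\|_2^2$ are $O(mJ(\alpha))=O(cK)$. For small $c$, we thus have $\|d\|_2\le c_0\sqrt K/4$ with probability $1-O(1/K)$. It follows that

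$$x^TVx=\sum_ih_iy_i^2\le(\alpha-1)(\operatorname{tr}D+\|d\|_2)\le(\alpha-1)\mu.$$

For any $w\in\mathcal K_s$ with first coordinate $\rho$, the triangle and Cauchy–Schwarz inequalities now give

$$w^TVw\le\Big(|\rho|\sqrt{x^TVx}+\sqrt{(1-\rho^2)\mu}\Big)^2\le x^TVx+\mu\le\alpha\mu.$$

A vector attaining $\mu$ is therefore an $\alpha$-approximate maximizer, and it is orthogonal to $x$. ∎
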